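# AUC OPTIMIZATION WITH STALE SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract.** After Bernstein approximation, AUC maximization with a general convex loss becomes a nonconvex min-max problem over single examples. The existing algorithm for this problem uses a proximal term and two loops. We ask what happens without them. Plain stochastic descent-ascent turns out to rank each new example against exponentially discounted outdated scores. We prove that it reaches the global minimum for every ratio between the stepsize of the model and that of the auxiliary variables. We then determine which other ways of forgetting are equally safe. Consider the gradient flow in which the age of the stored scores has a given distribution with bounded support. It converges for all smooth convex losses, data and learning rates if and only if this distribution has a nonincreasing density with nonnegative cosine transform. For every other distribution, including that of a first-in-first-out queue, the flow for the logistic loss has a periodic orbit on some finite weighted data set. Weighting the same queue linearly by age restores convergence.

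*Key words and phrases.* AUC maximization, descent-ascent, stale scores, positive definite kernel, periodic orbit.

## 1. Introduction.

The area under the ROC curve (AUC) measures how often a positive example is scored above a negative one. Its convex surrogates involve pairs of examples, so an algorithm that reads one example at a time must remember something about the past.

One possibility is to store examples and score them again with the current model [22]. A single stored example already gives the optimal statistical rate [18]. Another is to keep only statistics of the scores. For the square loss, this leads to the convex-concave formulation of [20]. Yang, Shen, Ying and Yuan [19] extended that formulation to general losses through Bernstein polynomials of degree $m$. Their min-max problem is nonconvex. They solve a sequence of subproblems convexified by a proximal term, and their bound on its weight is exponential in $m$.

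The general theory suggests that some such safeguard is needed. On nonconvex-strongly concave problems, descent-ascent converges when the ascent is sufficiently faster than the descent [13], and a separation of this kind is necessary in general [12, 7]. Compositional methods track inner expectations by moving averages. They use two time scales [16], or a stepsize ratio restricted by Lipschitz constants [4]. Outdated model outputs are also stored explicitly, in the queues of [8, 17] and in federated AUC maximization [6]. The analyses in [4, 6, 16] treat staleness as an error, which is kept small by moving the model slowly.

In this paper we ask when staleness is harmless *however fast the model moves*. The answer depends on the shape of the age distribution of the stored scores.

- If the age has a nonincreasing density with nonnegative cosine transform and finite mean, the gradient flow minimizes the AUC risk at every learning rate (Theorem 3.1).
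- Consequently, the proximal term and the inner loop of [19] can be deleted. The resulting stochastic algorithm converges almost surely to the global minimum value (Theorem 3.2).
- Every other age distribution with bounded support produces a periodic orbit for the logistic loss (Theorem 4.1).

To our knowledge these results are new, but several of the tools are not. The energy in Section 3 is the one used for fictitious play with identical interests [14] and for self-interacting diffusions [2]. Positive definite kernels are classical in the stability theory of Volterra equations [11, 5]. Comparing a trajectory with its time shifts through convexity is the idea behind Zames–Falb multipliers [21]. Kharitenko and Scherer [9] used duality and an increase of dimension to show that a multiplier test is exact, and our converse follows that plan.

In the feedback systems of [9, 21], however, the nonlinearity acts on a signal at one time. Here it couples two times, and it must come from one fixed loss and independent examples. Our main step shows that this leaves a single possible multiplier, which is why the criterion is explicit.

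## 2. AUC maximization with stale scores.

Let $z=(x,y)$ and $z'=(x',y')$ be independent examples from a distribution $\mathcal P$, with $\|x\|\le D$ and $y\in\{\pm1\}$. Write $\mathbb E_\pm[\,\cdot\,]=\mathbb E[\,\cdot\ \mathbb I_{[y=1]}\mathbb I_{[y'=-1]}]$ and $\Omega=\{w\in\mathbb R^d:\|w\|\le R\}$. A *smooth convex loss* is a convex function $\ell$ with Lipschitz derivative on $[-2RD,2RD]$. The goal is to attain
$$g^*=\min_{w\in\Omega}g(w),\qquad g(w)=\mathbb E_\pm\,\ell(w^\top x-w^\top x').$$
To allow the two examples to be scored by different models, put
$$H(w,w')=\mathbb E_\pm\big[\ell(w^\top x-w'^\top x')+\ell(w'^\top x-w^\top x')\big].$$
This function is symmetric and jointly convex. It satisfies $H(w,w)=2g(w)$ and $\nabla_1H(w,w)=\nabla g(w)$.

**Motivation from the min-max formulation.** Suppose that $\ell$ is the Bernstein polynomial of degree $m$ of a convex loss on $[-2RD,2RD]$. It is convex, and it factors as
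$$\ell(w^\top x-w'^\top x')=\frac1{m+1}\sum_{i=0}^mf_i(w;x)\tilde f_i(w';x'),$$
where each factor is a polynomial in the corresponding score [19, (2.4)]. Let $\mathbf e^+=(f_i(w;x))_i\,\mathbb I_{[y=1]}$ and $\mathbf e^-=(\tilde f_i(w;x))_i\,\mathbb I_{[y=-1]}$, with expectations $\mathbf E^\pm(w)$. Then
$$(m+1)H(w,w')=\mathbf E^+(w)^\top\mathbf E^-(w')+\mathbf E^+(w')^\top\mathbf E^-(w).\tag{2.1}$$
By [19, Theorem 2.1], $g(w)=\min_{\mathbf a,\mathbf b}\max_{\boldsymbol\alpha}\mathbb E_zF$, where
$$2(m+1)F=\|\mathbf a\|^2-2\mathbf a^\top\mathbf e^++\|\mathbf b\|^2-2\mathbf b^\top\mathbf e^--\|\boldsymbol\alpha\|^2+2\boldsymbol\alpha^\top(\mathbf e^++\mathbf e^-).$$
Algorithm 1 is plain descent-ascent on $F$. The choice $\lambda=1/(m+1)$ gives all variables the same stepsize.

> **Algorithm 1.** Choose $\beta,\lambda>0$, $w_1\in\Omega$ and any $\mathbf a_1,\mathbf b_1,\boldsymbol\alpha_1$. At step $t$, draw an independent example $z_t$, evaluate $\mathbf e^\pm$ at $(w_t,z_t)$, set $\eta_t=\beta/\sqrt t$, and update
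> $$\begin{aligned}w_{t+1}&=\mathrm{Proj}_\Omega\Big(w_t-\tfrac{\eta_t}{m+1}\big[\nabla\mathbf e^+(\boldsymbol\alpha_t-\mathbf a_t)+\nabla\mathbf e^-(\boldsymbol\alpha_t-\mathbf b_t)\big]\Big),\\ \mathbf a_{t+1}&=\mathbf a_t+\lambda\eta_t(\mathbf e^+-\mathbf a_t),\qquad \mathbf b_{t+1}=\mathbf b_t+\lambda\eta_t(\mathbf e^--\mathbf b_t),\\ \boldsymbol\alpha_{t+1}&=\boldsymbol\alpha_t+\lambda\eta_t(\mathbf e^++\mathbf e^--\boldsymbol\alpha_t).\end{aligned}$$

If the auxiliary variables start at zero, then $\boldsymbol\alpha_t=\mathbf a_t+\mathbf b_t$ for all $t$. The update of $w$ then compares $z_t$ with all earlier examples of the other class. Each of these keeps the score it received on arrival, and its weight decays exponentially in the elapsed time $\sum\eta_j$.

### 2.1. The flow and the main result.

A *memory kernel* is a probability measure $k$ on $(0,\infty)$, describing the age of a stored score. We use the same letter for its density when there is one. For a learning rate $\eta>0$, consider
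$$\dot w(t)\in-\eta\,\mathcal F(t)-N_\Omega(w(t)),\qquad \mathcal F(t)=\int\nabla_1H\big(w(t),w(t-\tau)\big)\,k(d\tau),\tag{2.2}$$
where $N_\Omega$ is the normal cone. Algorithm 1 corresponds to $k(\tau)=\lambda e^{-\lambda\tau}$. A first-in-first-out (FIFO) queue of scores is modelled by the uniform distribution on an interval $(0,\tau_0]$.

A *solution* is a continuous map $w:\mathbb R\to\Omega$ that is locally absolutely continuous and satisfies (2.2) almost everywhere on $[0,\infty)$. Its past is arbitrary. It is *complete* if these requirements hold on all of $\mathbb R$.

**Definition 2.1.** A memory kernel is *admissible* if it has a nonincreasing density and $\int_0^\infty k(\tau)\cos(\xi\tau)\,d\tau\ge0$ for every real $\xi$.

**Theorem 2.2.** *For a memory kernel $k$ with bounded support, the following are equivalent.*

1. *For every smooth convex loss and all $d,\mathcal P,R,\eta$, every solution of (2.2) satisfies $g(w(t))\to g^*$.*
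2. *For the logistic loss, $\eta=1$, every finitely supported $\mathcal P$ and every $R$, the flow has no nonconstant periodic solution.*
3. *The kernel $k$ is admissible.*

This follows from Theorems 3.1 and 4.1 below.

**Properties of the flow.** A normal vector at $w(t)$ is orthogonal to $\dot w(t)$ whenever the derivative exists. Hence
$$\|\dot w\|^2=-\eta\langle\mathcal F,\dot w\rangle,\tag{2.3}$$
and solutions have a common Lipschitz constant wherever (2.2) holds. The inclusion is equivalent to
$$\|w(t)-v\|^2-\|w(s)-v\|^2\le2\eta\int_s^t\langle\mathcal F,v-w\rangle\qquad(v\in\Omega,\ s<t),\tag{2.4}$$
so it passes to locally uniform limits.

A nonincreasing probability density can be written as $k(\tau)=\nu((\tau,\infty))$, where $\nu\ge0$ and $\int\sigma\,\nu(d\sigma)=1$. For Lipschitz $q$, Fubini's theorem gives
$$\int q'(\tau)k(\tau)\,d\tau=\int\big(q(\sigma)-q(0)\big)\,\nu(d\sigma).\tag{2.5}$$

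**Lemma 2.3.** *If $k$ is admissible, then $\nu$ is not carried by a lattice $h\mathbb Z$.*

*Proof.* Otherwise the function $\xi\int k(\tau)\cos(\xi\tau)d\tau=\int\sin(\xi\sigma)\nu(d\sigma)$ is odd, periodic, and nonnegative for $\xi>0$. It therefore vanishes identically. But it is asymptotic to $\xi$ at zero. □

## 3. Convergence analysis.

The first theorem allows unbounded support.

**Theorem 3.1.** *Let $k$ be admissible with finite mean, let $\ell$ be a smooth convex loss, and let $\eta>0$. Every complete solution of (2.2) is constant and minimizes $g$ over $\Omega$. Every solution satisfies $g(w(t))\to g^*$.*

*Proof.* Let $w$ be complete and abbreviate $w_\tau=w(t-\tau)$. Define
$$U(t)=\frac12\iint H(w_\sigma,w_\tau)\,k(d\sigma)k(d\tau),\qquad B(t)=\iint\Delta\ \nu(d\sigma)k(d\tau),$$
where
$$\Delta=H(w_\sigma,w_\tau)-H(w_0,w_\tau)-\langle\nabla_1H(w_0,w_\tau),w_\sigma-w_0\rangle\ge0.$$

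*Step 1: an energy inequality.* By the symmetry of $H$ and (2.5),
$$\dot U=\iint\big[H(w_0,w_\tau)-H(w_\sigma,w_\tau)\big]\nu(d\sigma)k(d\tau)=\langle\mathcal F,k*\dot w\rangle-B.$$
Here $k*\dot w=\int(w_0-w_\sigma)\nu(d\sigma)$ has nonnegative inner product with every element of $N_\Omega(w_0)$. Thus $\eta(\dot U+B)\le-\langle\dot w,k*\dot w\rangle$.

Plancherel's theorem and admissibility give
$$\int_{t_0}^{t_1}\!\int_{t_0}^tk(t-s)\langle\dot w(t),\dot w(s)\rangle\,ds\,dt\ge0.$$
Only the contribution of $s<t_0$ remains, so
$$\eta\Big(U(t_1)-U(t_0)+\int_{t_0}^{t_1}B\Big)\le\|\dot w\|_\infty\int_0^\infty\|\dot w(t_0+r)\|\Big(\int_r^\infty k\Big)dr.\tag{3.1}$$
The right side is bounded because $k$ has finite mean. Hence $\int_{\mathbb R}B<\infty$.

*Step 2: if $B=0$ almost everywhere, then $w$ is a constant minimizer.* Let $\Sigma=\operatorname{supp}\nu$ and $\tau_*=\sup\Sigma$. Fix a positive-negative pair $(x,x')$ in the support of the data, and set $\vartheta(t,s)=\ell'(w(t)^\top x-w(s)^\top x')$.

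The quantity $\Delta$ is the expectation of two Bregman divergences of $\ell$. Such a divergence vanishes only if $\ell'$ agrees at its two arguments. By continuity, for each $s$, both $q(r)=\vartheta(s+r,s)$ and $q(r)=\vartheta(s,s+r)$ satisfy
$$q(\tau)=q(\tau-\sigma)\qquad(\tau\in\operatorname{supp}k,\ \sigma\in\Sigma).$$

If $\tau_*<\infty$, the choice $\sigma=\tau_*$ shows that $q|_{[-\tau_*,\tau_*]}$ extends $\tau_*$-periodically, and the extension has every $\sigma\in\Sigma$ as a period. If $\tau_*=\infty$, the same conclusion holds for $q|_{[0,\infty)}$, and $q(-r)=q(\sigma-r)$ for $\sigma\in\Sigma$ with $\sigma\ge r$. In both cases Lemma 2.3 makes $q$ constant for $|r|<\tau_*$.

Thus $\vartheta$ is constant on the strip $|t-s|<\tau_*$. It follows that $\mathcal F(t)=\nabla g(w(t))$ is a constant vector $p$. Let $v$ minimize $\langle p,\cdot\rangle$ on $\Omega$. The nonnegative function $\langle p,w(t)-v\rangle$ is nonincreasing by (2.3) and integrable over $\mathbb R$ by (2.4), so it is zero. Therefore $w(t)$ minimizes $g$, and (2.3) gives $\dot w=0$.

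*Step 3: conclusion.* Suppose $|t_j|\to\infty$. A subsequence of the shifts $w(t_j+\cdot)$ converges locally uniformly to a complete solution. By Step 1 and Fatou's lemma, the limit has $B=0$, so it is a constant minimizer. Along this subsequence $U(t_j)\to g^*$. Also $\mathcal F(t_j+\cdot)$ tends locally uniformly to a constant, so (2.3) gives $\dot w(t_j+\cdot)\to0$ in $L^2_{\rm loc}$.

Let $t_0\to-\infty$ and $t_1\to\infty$ in (3.1) along such subsequences. We obtain $\int_{\mathbb R}B=0$, so Step 2 applies to $w$ itself.

Finally, the forward shifts of any solution have subsequences converging to complete solutions. This proves the last assertion. □

We now return to the stochastic algorithm.

**Theorem 3.2.** *Let $\ell$ be the Bernstein polynomial, of any degree, of a convex loss. For all $\beta,\lambda>0$ and every initial point, Algorithm 1 satisfies $g(w_t)\to g^*$ almost surely.*

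*Proof.* We use the ODE method in the following form [10, Sections 5.2–5.3]. Suppose
$$u_{t+1}=\mathrm{Proj}_C\big(u_t+\eta_t(h(u_t)+\epsilon_t)\big),$$
where $C$ is a product of balls, $h$ is continuous, the $\epsilon_t$ are uniformly bounded martingale differences, $\sum\eta_t=\infty$, and $\eta_t\log t\to0$. Interpolate linearly, placing $u_t$ at time $\sum_{j<t}\eta_j$. Then, almost surely, every sequence of time shifts tending to infinity has a subsequence converging locally uniformly on $\mathbb R$ to a solution of $\dot u\in h(u)-N_C(u)$.

In Algorithm 1, the auxiliary updates are convex combinations once $\lambda\eta_t\le1$. These variables therefore stay in the interior of a deterministic ball, and the result applies.

In any limit, $\mathbf a$ is bounded on $\mathbb R$ and solves $\dot{\mathbf a}=\lambda(\mathbf E^+(w)-\mathbf a)$. Hence $\mathbf a=k*\mathbf E^+(w)$ with $k(\tau)=\lambda e^{-\lambda\tau}$. Likewise $\mathbf b=k*\mathbf E^-(w)$ and $\boldsymbol\alpha=\mathbf a+\mathbf b$. By (2.1), $w$ is a complete solution of (2.2) with $\eta=1$.

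The cosine transform of $k$ is $\lambda^2/(\lambda^2+\xi^2)$, so $k$ is admissible. By Theorem 3.1, every limit point of $(w_t)$ is a minimizer. □

The exponential kernel has a mechanical interpretation. If $\ell\in C^2$, differentiating (2.2) in the interior of $\Omega$ gives
$$\ddot w+\Big(\lambda I+\eta\int\nabla_1^2H(w(t),w(t-\tau))\,k(d\tau)\Big)\dot w+\eta\lambda\nabla g(w)=0.$$
So descent-ascent on the nonconvex problem is a heavy ball on the convex risk $g$, with additional positive semidefinite damping similar to that in [1]. The flow also has a rate that requires no relation between $\eta$ and $\lambda$.

**Proposition 1.** *Let $k(\tau)=\lambda e^{-\lambda\tau}$, $\bar w=k*w$ and $\Gamma=D^2\operatorname{Lip}(\ell')/2$. With $U$ as above, every solution satisfies*
$$g(\bar w(t))-g^*\le\frac{4(U(0)-g^*)}{(\lambda t+2)^2}+\frac{8R^2}{t}\Big(\frac1\eta+\frac\Gamma\lambda\Big).$$

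The proof is in Part A of the Appendix. Bernstein approximation does not increase $\operatorname{Lip}(\ell')$, so for a smooth original loss $\Gamma$ is bounded independently of $m$.

## 4. Periodic orbits.

In this section $\ell(s)=\log(1+e^{-s})$ and $\varsigma(s)=1+\ell'(s)=1/(1+e^{-s})$.

**Theorem 4.1.** *Let $k$ be a memory kernel with bounded support that is not admissible, and let $\eta>0$. There are a finitely supported $\mathcal P$ and a radius $R$ for which (2.2) has a nonconstant periodic solution in the interior of $\Omega$, with $\limsup_{t\to\infty} g(w(t))>g^*$. For suitable fixed $R$ and $D$, the same holds for each Bernstein polynomial of $\ell$ of sufficiently large degree.*

Since $\eta$ is arbitrary, we may rescale time so that $\max\operatorname{supp}k=1$. Fix a period $P\ge40$, and put $\mathbb T=\mathbb R/P\mathbb Z$ and $\omega=2\pi/P$. For $a,b\in C^2(\mathbb T)$ define
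$$f_{a,b}(\sigma)=\int_{\mathbb T}\!\int\Big[\varsigma\big(a(t)+b(t-\tau)\big)a(t-\sigma)+\varsigma\big(b(t)+a(t-\tau)\big)b(t-\sigma)\Big]k(d\tau)\,dt.$$
Think of $a$ and $-b$ as the scores of a positive and a negative example along an orbit. Up to a constant, $f_{a,b}$ is the correlation between their contribution to $\mathcal F$ and the shifted orbit.

Let $V_N$ be the space of real trigonometric polynomials on $\mathbb T$ of degree at most $N$. Let $\mathcal K_N\subset V_N$ be the convex cone generated by $\pm1$, the functions $-\sin(n\omega\,\cdot)$ with $1\le n\le N$, and all $f_{a,b}$ with $a,b\in V_N$. A *multiplier* is a nonzero continuous linear functional $L$ on $C^2(\mathbb T)$ such that
$$L1=0,\qquad Lf_{a,b}\le0\quad(a,b\in C^2(\mathbb T)),\qquad L\sin(n\omega\,\cdot)\ge0\quad(n\ge1).$$

We need three lemmas, proved in Parts B, C and D of the Appendix.

**Lemma 4.2.** *If $\mathcal K_N\ne V_N$ for every $N\ge1$, then a multiplier exists.*

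**Lemma 4.3.** *Up to a positive factor, every multiplier has the form $Lf=\int f'\,d\pi$, where*
$$\pi=\gamma_0\delta_0+\nu((\sigma,\infty))\,d\sigma,\qquad\gamma_0\ge0,\quad\nu\ge0,\tag{4.1}$$
*is a probability measure on $[0,2]$. If $\tau\sim k$ and $\sigma\sim\pi$ are independent, then $\tau-\sigma$ has a symmetric distribution.*

**Lemma 4.4.** *If $\mathcal K_N=V_N$ for some $N\ge1$ and some $P$, then the conclusions of Theorem 4.1 hold.*

*Proof of Theorem 4.1.* Suppose the conclusions fail. The three lemmas give, for every $P\ge40$, a measure $\pi_P$ as in Lemma 4.3 whose cosine transform is nonnegative on $(2\pi/P)\mathbb Z$.

Take a weak limit $\pi$ along a sequence $P\to\infty$. The form (4.1) means that the distribution function is concave on $[0,\infty)$, so it is preserved. The symmetry of $\tau-\sigma$ is preserved too. The cosine transforms are uniformly Lipschitz, so that of $\pi$ is nonnegative everywhere. We show that $\pi=k$.

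The Laplace transforms $\hat k$ and $\hat\pi$ are entire. Symmetry says that $\hat k(z)\hat\pi(-z)=\hat k(-z)\hat\pi(z)$. Thus $Q=\hat k/\hat\pi$ is an even meromorphic function. Moreover,
$$z\hat\pi(z)=\gamma_0z+\int(1-e^{-z\sigma})\,\nu(d\sigma).$$
For $r=\operatorname{Re}z>0$, the real part is at least
$$\gamma_0r+\int(1-e^{-r\sigma})\,\nu(d\sigma)\ge c\min(r,1)$$
for some $c>0$. A zero of $\hat\pi$ at $i\xi\ne0$ would force $\nu$ onto a lattice, and then force $\gamma_0=0$. Lemma 2.3 excludes this. Also $\hat\pi(0)=1$.

Hence $Q$ has no pole in the closed right half-plane. Being even, it is entire, and
$$|Q(z)|\le\frac{C|z|}{\min(|\operatorname{Re}z|,1)}.$$
Averaging the subharmonic function $|Q|^{1/2}$ over unit discs gives $|Q(z)|\le C'(1+|z|)$. So $Q$ is affine and even, and $Q\equiv Q(0)=1$.

Thus $k=\pi$. Since $k$ has no atom at zero, $\gamma_0=0$ and $k$ is admissible. This is a contradiction. □

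**Examples of kernels.** The FIFO kernel on $(0,1]$ has cosine transform $\sin\xi/\xi$, so it can cycle. So can a fixed delay, and any bounded memory that excludes the most recent scores. The continuous decreasing density $\frac32(1-\tau^2)_+$ also fails, because its transform $3(\sin\xi-\xi\cos\xi)/\xi^3$ changes sign. In contrast, $2(1-\tau)_+$ has transform $2(1-\cos\xi)/\xi^2\ge0$. The flow with a linearly weighted queue therefore converges for every queue length and learning rate.

**The square loss.** For this loss, no kernel produces a cycle. Let $w$ be a periodic solution, let $w^*$ be a minimizer, and put $e=w-w^*$. The quadratic part of $H$ is
$$H_2(e,e')=e^\top Me+e'^\top Me'-2e^\top Ke'\ge0,$$
with $M$ and $K$ symmetric. Apply (2.4) over one period with $v=w^*$. Since $\langle\nabla g(w^*),e\rangle\ge0$, we get $\iint H_2(e(t),e(t-\tau))\,k(d\tau)dt\le0$. Hence $\nabla H_2$ vanishes at these pairs and $\mathcal F\equiv\nabla g(w^*)$. Integrating (2.3) over a period gives $\dot w=0$.

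## 5. Conclusion.

We showed that the nonconvex min-max formulation of AUC maximization can be solved by plain descent-ascent, because its auxiliary variables forget old scores exponentially. Among memory kernels with bounded support, we identified exactly those that guarantee convergence at every learning rate.

Several questions remain. First, the periodic orbits are solutions of the flow and are obtained by a compactness argument. We have no bound on their dimension and do not know whether they can be attracting. Second, our converse uses bounded support, so Theorem 3.1 may not cover every safe kernel with unbounded support. Third, Theorem 3.2 is asymptotic, and it would be useful to have a sharp stochastic counterpart of Proposition 1.

## Appendix.

### A. Proof of Proposition 1.

Let $w^*$ be a minimizer, $E=U-g^*$ and $e=w-\bar w$. Joint convexity gives $E\ge g(\bar w)-g^*$. Also
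$$\dot{\bar w}=\lambda e,\qquad \dot U/\lambda=\int H(w_0,w_\tau)\,k(d\tau)-2U.$$
For $\theta\in[0,1]$ put $u_\sigma=w_\sigma+\theta(w^*-w_\sigma)\in\Omega$. Convexity and (2.2) give
$$\int H(w_0,w_\tau)\,k(d\tau)\le\iint H(u_\sigma,w_\tau)\,k(d\sigma)k(d\tau)-\eta^{-1}\langle\dot w,(1-\theta)e+\theta(w-w^*)\rangle.$$
By symmetry and joint convexity, the average of $\langle\nabla_1H(w_\sigma,w_\tau),w^*-w_\sigma\rangle$ is at most $-E$. Since $\nabla_1H$ is $\Gamma$-Lipschitz in its first argument, the double integral is at most $2U-\theta E+2\Gamma R^2\theta^2$.

Take $A=\lambda t+2$ and $\theta=2/A$. Using $\dot w=\dot e+\lambda e$, we obtain
$$\frac1\lambda(A^2E)'\le8\Gamma R^2-\frac1\eta\Big[A(A-2)\Big(\tfrac12(\|e\|^2)'+\lambda\|e\|^2\Big)+A\big(\|w-w^*\|^2\big)'\Big].$$
Integrate by parts. Both squared norms are at most $4R^2$, and $A-1-A(A-2)\le1$. Hence $A^2E\le4E(0)+8R^2A(\Gamma+\lambda/\eta)$, which proves the claim. □

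### B. Proof of Lemma 4.2.

For each $N$ there is a nonzero linear functional $L_N$ on $V_N$ that is nonpositive on $\mathcal K_N$. In particular $L_N1=0$. We first prove the maximum principle
$$p(0)=\max p\quad\Longrightarrow\quad L_Np\le0.\tag{B.1}$$
By adding a small multiple of $\cos\omega\sigma$ and a constant, we may assume that the maximum is unique and $p(0)=0$. Take $b=0$ and $a(t)=\Lambda(p(-t)+\varepsilon)$. Then
$$\int_{\mathbb T}\varsigma(a(t))\,L_N[p(\cdot-t)]\,dt\le0.$$
As $\Lambda\to\infty$, the weight $\varsigma(a)$ tends to a function of positive integral supported in $\{t:p(-t)\ge-\varepsilon\}$. Divide by this integral and let $\varepsilon\to0$ to obtain (B.1).

Put $c_0(\sigma)=1-\cos\omega\sigma$ and $s_0(\sigma)=\omega^{-1}\sin\omega\sigma$. Both $L_Nc_0$ and $L_Ns_0$ are nonnegative. Taylor's formula gives
$$|p-p(0)-p'(0)s_0|\le C\|p\|_{C^2}\,c_0,$$
where $C$ depends only on $P$. By (B.1),
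$$|L_Np|\le C'\|p\|_{C^2}\,L_N(c_0+s_0).$$
We may therefore normalize $L_N(c_0+s_0)=1$. A diagonal subsequence converges on all trigonometric polynomials, and its limit extends to a nonzero continuous functional $L$ on $C^2(\mathbb T)$. The map $(a,b)\mapsto f_{a,b}$ is continuous in $C^2$, so $L$ is a multiplier. □

### C. Proof of Lemma 4.3.

The proof of (B.1) applies to every multiplier $L$. This yields a Lévy–Khintchine representation, as in [3]. Indeed, $q\mapsto L(c_0q)$ is a positive functional on smooth functions, hence a measure. Applying it to $q=(f-f(0)-f'(0)s_0)/c_0$ gives, for smooth $f$,
$$Lf=\delta f''(0)+\gamma_1f'(0)+\int_{\mathbb T\setminus\{0\}}\big(f-f(0)-f'(0)s_0\big)\,d\nu,$$
where $\delta\ge0$, $\nu\ge0$ and $\int c_0\,d\nu<\infty$.

Write $\mathcal La(t)=L[a(t-\cdot)]$. The condition $Lf_{a,b}\le0$ becomes
$$\int_{\mathbb T}\!\int\Big[\varsigma\big(a(t)+b(t-\tau)\big)\mathcal La(t)+\varsigma\big(b(t)+a(t-\tau)\big)\mathcal Lb(t)\Big]k(d\tau)\,dt\le0.\tag{C.1}$$

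*Step 1: a one-sided inequality.* We claim that every smooth $a\ge0$ supported in the open arc $(0,P-1)$ satisfies
$$\int\mathcal La(\tau)\,k(d\tau)\le0.\tag{C.2}$$
Choose a small $\rho>0$ so that $J=(\rho,P-1-\rho)$ contains the support of $a$. Let $\tilde a=a+\varepsilon\chi$, where $\chi$ is smooth, positive on $J$, and negative outside its closure. Let $b\le0$ be smooth with zero set $I=[-\rho/2,\rho/2]$. Apply (C.1) to $(\Lambda\tilde a,\Lambda^2b)$, divide by $\Lambda$, and let $\Lambda\to\infty$.

In the second term, the argument of $\varsigma$ is at most $-c\Lambda$ for some $c>0$ and all large $\Lambda$. For $|t|\le3\rho/4$, this holds because $\tilde a(t-\tau)$ is uniformly negative. For all other $t$, it holds because $b(t)$ is uniformly negative. So the second term tends to zero.

In the first term, $\varsigma$ tends almost everywhere to $\mathbb I_J(t)\mathbb I_I(t-\tau)$. After letting $\varepsilon\to0$, we get
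$$\int_I\int\mathbb I_J(s+\tau)\,\mathcal La(s+\tau)\,k(d\tau)\,ds\le0.$$
Divide by $\rho$ and let $\rho\to0$. This proves (C.2).

*Step 2: the form of $L$.* Suppose $a\ge0$ is supported in $(1,P-1)$. On $[0,1]$, the function $\mathcal La(t)=\int a(t-\sigma)\nu(d\sigma)$ is continuous and nonnegative. By (C.2), it vanishes at $1\in\operatorname{supp}k$. Hence $\nu$ is carried by $(0,2]$, and for some $\gamma$,
$$Lf=\delta f''(0)+\gamma f'(0)+\int_{(0,2]}\big(f(\sigma)-f(0)-\sigma f'(0)\big)\nu(d\sigma).$$

Next take $a(t)=e^{zt}\chi(t)$ with $z\ge1$, where now $\chi\ge0$ is supported in $(1/4,2)$ and equals one on $[1/2,3/2]$. On $[-2,1]$, the difference $a-e^{z\,\cdot}$ has $C^2$ norm $O(z^2e^{z/2})$. For $t\in[0,1]$ it follows that
$$\mathcal La(t)=\psi(z)e^{zt}+O(z^2e^{z/2}),\qquad\psi(z)=\delta z^2-\gamma z+\int(e^{-z\sigma}-1+z\sigma)\,\nu(d\sigma).$$
Since $\int e^{z\tau}k(d\tau)\ge ce^{3z/4}$, inequality (C.2) gives $\limsup_{z\to\infty}\psi(z)/z\le0$. By monotone convergence, $\delta=0$ and $\gamma_0:=\gamma-\int\sigma\,d\nu\ge0$. Thus
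$$Lf=\gamma_0f'(0)+\int(f(\sigma)-f(0))\,\nu(d\sigma)=\int f'\,d\pi,$$
with $\pi$ as in (4.1). As $L\neq0$, we can normalize $\pi$ to have mass one.

*Step 3: symmetry.* Let $Z=\tau-\sigma\in[-2,1]$. Since $\int_{\mathbb T}\mathcal La=\int_{\mathbb T}\mathcal Lb=0$, we may replace $\varsigma$ by $2\varsigma-1$ in (C.1). Multiply $a$ and $b$ by a factor tending to infinity, and shift $t$ by $\sigma$. This gives
$$\mathbb E\int_{\mathbb T}\Big[\operatorname{sgn}\big(a(t+\sigma)+b(t-Z)\big)a'(t)+\operatorname{sgn}\big(b(t+\sigma)+a(t-Z)\big)b'(t)\Big]dt\ge0.\tag{C.3}$$
We test this on square waves of slowly decreasing amplitude, for which the older score decides the sign.

Fix $r\in(0,3)$ with $\Pr(|Z|=r)=0$. Let $a_0$ equal $1$ on $(0,10)$ and $-1$ elsewhere on $\mathbb T$. Let $b_0$ equal $1$ on $(r,20)$ and $-1$ elsewhere. Denote their mollifications at scale $\rho$ by $a_\rho$ and $b_\rho$. Choose a smooth periodic $\chi$ that is strictly decreasing on $[-5,25]$, and for small $\varepsilon>0$ set
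$$a=(1+\varepsilon\chi)a_\rho,\qquad b=\pm(1+\varepsilon\chi)b_\rho.$$
Replacing the factors $a'$ and $b'$ in (C.3) by $a_\rho'$ and $\pm b_\rho'$ causes an error $O(\varepsilon)$, uniformly in $\rho$.

Fix $(\tau,\sigma)$ with $|Z|\ne r$. For small $\rho$ and $t\in\operatorname{supp}a_\rho'$, the point $t-Z$ lies outside the transition intervals of $b_\rho$. Since $t-Z<t+\sigma$, we have $|b(t-Z)|>|a(t+\sigma)|$. The first sign in (C.3) is therefore $\pm b_0(t-Z)$. In the same way, the second sign is $a_0(t-Z)$ on $\operatorname{supp}b_\rho'$.

Let $\rho\to0$ by dominated convergence, and then let $\varepsilon\to0$. Both choices of sign are allowed, so
$$0=\mathbb E\big[b_0(-Z)-b_0(10-Z)+a_0(r-Z)-a_0(20-Z)\big]=2\big[\Pr(Z<-r)-\Pr(Z>r)\big].$$
This holds for all but countably many $r\in(0,3)$. Hence $Z$ is symmetric. □

### D. Proof of Lemma 4.4.

We first construct an orbit for a mixture of prescribed pairs. We then make it robust to perturbations and realize the pairs with independent examples.

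*Step 1: a rotating solution.* For $\zeta=(p,q,c)\in\mathbb R^{2N}\times\mathbb R^{2N}\times\mathbb R$, define
$$\mathcal F_\zeta[w](t)=\int\Big[\ell'\big(p^\top w(t)+q^\top w(t-\tau)+c\big)\,p+\ell'\big(p^\top w(t-\tau)+q^\top w(t)+c\big)\,q\Big]k(d\tau).$$
For a measure $\mu$, write $\mathcal F_\mu=\int\mathcal F_\zeta\,d\mu$. Let $w^0(t)=(\cos n\omega t,\sin n\omega t)_{n=1}^N$, so that $w^0(t+s)=O_sw^0(t)$ for block rotations $O_s$.

Put $f_\zeta=f_{a,b}$ with $a=p^\top w^0+c$ and $b=q^\top w^0$. Modulo constants, every generator $f_{a,b}$ of $\mathcal K_N$ has this form, and
$$\int_{\mathbb T}\langle\mathcal F_\zeta[w^0](t),w^0(t-\sigma)\rangle\,dt=f_\zeta(\sigma)+\text{const}.\tag{D.1}$$

Let $\mu^0$ be Lebesgue measure on the unit ball $\mathcal B$ of the $\zeta$-space. By hypothesis, $\sum_{n\le N}\sin(n\omega\,\cdot)-\int f_\zeta\,d\mu^0$ belongs to $\mathcal K_N$. So there is a compactly supported finite measure $\mu\ge\mu^0$ with
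$$\int f_\zeta\,d\mu=\sum_{n=1}^Nd_n\sin(n\omega\,\cdot)+\text{const},\qquad d_n\ge1.$$
Both $f_\zeta$ and $\mu^0$ are invariant under $(p,q,c)\mapsto(O_sp,O_sq,c)$. By averaging, we may take $\mu$ to be invariant too.

Let $A$ be the diagonal matrix equal to $d_n/(Pn\omega)$ on the $n$th pair of coordinates. By invariance, $A\dot w^0+\mathcal F_\mu[w^0]$ has the form $O_tv$. The correlation (D.1) with $A\dot w^0$ in place of $\mathcal F_\zeta[w^0]$ equals $-\sum d_n\sin(n\omega\sigma)$. Thus $\langle v,w^0(-\sigma)\rangle$ is constant in $\sigma$, which forces $v=0$. We have proved
$$A\dot w^0+\mathcal F_\mu[w^0]=0.\tag{D.2}$$

*Step 2: robustness.* Let $Y=C(\mathbb T,\mathbb R^{2N})$, and let $Y_0$ be the closed span of $\{\mathcal F_\zeta[w^0]:\zeta\in\mathcal B\}$. We claim that $Y_0=Y$.

By analyticity in $\zeta$ and the Hahn–Banach theorem, $Y_0$ contains every $\mathcal F_\zeta[w^0]$. By (D.2), it contains $A\dot w^0$. Now take $\zeta=(rp,0,c)$ with $\ell^{(j)}(c)\ne0$, and differentiate $j$ times at $r=0$. This shows that $Y_0$ contains $\nabla V(w^0(\cdot))$ for $V(w)=(p^\top w)^j$. The same follows for all polynomials $V$, and then for all smooth $V$.

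Every smooth $y\in Y$ with $\int\langle y,\dot w^0\rangle=0$ is such a gradient. To see this, let $\omega T(w)$ be the polar angle of the first two coordinates of $w$. Near the curve, take
$$V(w)=\int_0^{T(w)}\langle y,\dot w^0\rangle+\big\langle y(T(w)),\,w-w^0(T(w))\big\rangle,$$
and extend it with a cutoff. Since $\int\langle A\dot w^0,\dot w^0\rangle>0$, the claim follows.

The derivative at $w^0$ of the map $w\mapsto A\dot w+\mathcal F_\mu[w]$ from $C^1$ to $Y$ is $A\frac d{dt}$ plus a compact operator. It is therefore Fredholm. By the claim, there are finitely many small disjoint balls $\mathcal B_j\subset\mathcal B$ such that the functions $\int_{\mathcal B_j}\mathcal F_\zeta[w^0]\,d\mu^0$ span a complement of its range.

Put $\mu_\theta=\mu+\sum_j\theta_j\mu^0|_{\mathcal B_j}$. The implicit function theorem gives $\rho>0$ and a continuous map $y\mapsto(w_y,\theta_y)$ on $\{\|y\|_\infty\le\rho\}$ such that
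$$A\dot w_y+\mathcal F_{\mu_{\theta_y}}[w_y]=y,\qquad\|w_y-w^0\|_{C^1}\le\tfrac12,\qquad\|\theta_y\|_\infty\le\tfrac12.\tag{D.3}$$
Each $w_y$ is nonconstant and each $\mu_{\theta_y}$ is a positive measure.

Partition the support of $\mu$ into $n$ small Borel cells, discarding those of measure zero. Choose $\zeta_i=(p_i,q_i,c_i)$ in the $i$th cell, and let $\mu_i=\mu_i(\theta)>0$ be the $\mu_\theta$-mass of that cell. For a fine enough partition, $\sum_i\mu_i(\theta_y)\mathcal F_{\zeta_i}[w_y]$ is within $\rho/4$ of $\mathcal F_{\mu_{\theta_y}}[w_y]$, uniformly in $y$.

*Step 3: independent examples.* Add one feature, whose weight is denoted by $u$. For a large number $M$ and a parameter $h\in[-1,1]$, use the following unnormalized distribution.

| label | example | mass |
|---|---|---|
| $+1$ | $x_0=(0,h)$ | $\mu_0=M^2$ |
| $+1$ | $x_i=(p_i,\ c_i+iM)$, $1\le i\le n$ | $\mu_i(\theta)$ |
| $-1$ | $x_0'=(0,0)$ | $M^2$ |
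| $-1$ | $x_j'=(-q_j,\ jM)$, $1\le j\le n+1$ | $1$ |

With $p_0=0$, the vector $q_{n+1}$ is defined by
$$\sum_{0\le i<j\le n+1}\mu_i\,(p_i+q_j)=0.\tag{D.4}$$
It is continuous in $\theta$ and bounded uniformly in $M$.

Let $\mathcal U$ be the set of 1-Lipschitz functions $u$ on $\mathbb T$ with $\|u-1\|_\infty\le M^{-2}$. For $u\in\mathcal U$ and $\theta=\theta_y$, let $(\mathcal F^w,\mathcal F^u)$ be the quantity $\mathcal F$ in (2.2) for these data along the curve $(w_y,u)$. If $x_i$ is scored at time $t$ and $x'_j$ at time $s$, their margin is
$$p_i^\top w_y(t)+q_j^\top w_y(s)+c_i+(i-j)M+O(1/M),$$
where $q_0=0$ and $c_0=h$.

For $i\ne j$, the derivative of the loss is therefore $-\mathbb I_{[i<j]}+O(e^{-M})$. By (D.4), these pairs contribute $O(M^2e^{-M})$ to $\mathcal F^w$. The pair $(0,0)$ contributes nothing to $\mathcal F^w$, and each pair $(i,i)$ with $i\ge1$ contributes $\mu_i\mathcal F_{\zeta_i}[w_y]+O(1/M)$. Also
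$$\mathcal F^u(t)=M^4h\,\ell'(hu(t))+O(M^3).$$
Let $\overline{\mathcal F^u}$ be the mean over $\mathbb T$. We can fix $M$ so that, uniformly in the remaining variables,
$$\big\|\mathcal F^w-\mathcal F_{\mu_{\theta_y}}[w_y]\big\|_\infty\le\rho/2,\qquad h\,\overline{\mathcal F^u}\le-1\quad\text{when }h=\pm1.\tag{D.5}$$

Choose $\kappa>4PM^2\sup|\mathcal F^u|$. On $\{\|y\|_\infty\le\rho\}\times\mathcal U\times[-1,1]$, consider the map
$$(y,u,h)\mapsto\Big(\mathcal F_{\mu_{\theta_y}}[w_y]-\mathcal F^w,\ \ 1-\frac1\kappa\int_0^{\,\cdot}\big(\mathcal F^u-\overline{\mathcal F^u}\big),\ \ \mathrm{Proj}_{[-1,1]}\big(h+\overline{\mathcal F^u}\big)\Big).$$
It is a continuous self-map of a closed convex set. Its image is relatively compact, because the first two components are uniformly Lipschitz in time. Schauder's theorem gives a fixed point.

By (D.5), the fixed point has $|h|<1$, so $\overline{\mathcal F^u}=0$. Together with (D.3), this gives
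$$A\dot w_y=-\mathcal F^w,\qquad\kappa\dot u=-\mathcal F^u.$$

*Step 4: normalization.* Let $S$ be the total mass of the data and $W=S\,(\eta\operatorname{diag}(A,\kappa))^{-1/2}$. Divide the masses by $S$, multiply the examples by $W$, and multiply $(w_y,u)$ by $W^{-1}$. The scores are unchanged. The new curve is a nonconstant periodic solution of (2.2) in the interior of any sufficiently large ball.

Its velocity lies in the span of the examples. Since $0$ is a negative example, this is also the span of the positive-negative differences. The risk $g$ is strictly convex in those directions, so at most one point of the orbit is a minimizer. Hence $\limsup g(w(t))>g^*$.

Finally, $R$ and $D$ can be chosen uniformly over the domain of the fixed-point map. The Bernstein polynomials of $\ell$ on $[-2RD,2RD]$ are strictly convex for $m\ge2$, and their derivatives converge uniformly to $\ell'$ [15]. Use them in place of $\ell$ when computing $(\mathcal F^w,\mathcal F^u)$. For large $m$, (D.5) holds with $\rho$ and $-1/2$ in place of $\rho/2$ and $-1$, and the same $\kappa$ works. The rest of the argument is unchanged. □

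## REFERENCES

[1] F. Alvarez, H. Attouch, J. Bolte and P. Redont, A second-order gradient-like dissipative dynamical system with Hessian-driven damping, *J. Math. Pures Appl.*, **81** (2002), 747–779.

[2] M. Benaïm and O. Raimond, Self-interacting diffusions III: Symmetric interactions, *Ann. Probab.*, **33** (2005), 1716–1759.

[3] P. Courrège, Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum, *Séminaire Brelot–Choquet–Deny*, **10** (1965–1966).

[4] S. Ghadimi, A. Ruszczyński and M. Wang, A single timescale stochastic approximation method for nested stochastic optimization, *SIAM J. Optim.*, **30** (2020), 960–979.

[5] G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.

[6] Z. Guo, R. Jin, J. Luo and T. Yang, FeDXL: Provable federated learning for deep X-risk optimization, in *International Conference on Machine Learning*, 2023.

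[7] J. Ha, Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games, preprint, arXiv:2610.07814.

[8] K. He, H. Fan, Y. Wu, S. Xie and R. Girshick, Momentum contrast for unsupervised visual representation learning, in *CVPR*, 2020.

[9] A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, preprint, arXiv:2210.14992.

[10] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edition, Springer, 2003.

[11] J. J. Levin and J. A. Nohel, On a nonlinear delay equation, *J. Math. Anal. Appl.*, **8** (1964), 31–44.

[12] H. Li, F. Farnia, S. Das and A. Jadbabaie, On convergence of gradient descent ascent: A tight local analysis, in *International Conference on Machine Learning*, 2022.

[13] T. Lin, C. Jin and M. I. Jordan, On gradient descent ascent for nonconvex-concave minimax problems, in *International Conference on Machine Learning*, 2020.

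[14] D. Monderer and L. S. Shapley, Fictitious play property for games with identical interests, *J. Econom. Theory*, **68** (1996), 258–265.

[15] G. M. Phillips, *Interpolation and Approximation by Polynomials*, Springer, 2003.

[16] M. Wang, E. X. Fang and H. Liu, Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions, *Math. Program.*, **161** (2017), 419–449.

[17] X. Wang, H. Zhang, W. Huang and M. R. Scott, Cross-batch memory for embedding learning, in *CVPR*, 2020.

[18] Z. Yang, Y. Lei, P. Wang, T. Yang and Y. Ying, Simple stochastic and online gradient descent algorithms for pairwise learning, in *Advances in Neural Information Processing Systems*, 2021.

[19] Z. Yang, W. Shen, Y. Ying and X. Yuan, Stochastic AUC optimization with general loss, *Commun. Pure Appl. Anal.*, **19** (2020), 4191–4212.

[20] Y. Ying, L. Wen and S. Lyu, Stochastic online AUC maximization, in *Advances in Neural Information Processing Systems*, 2016.

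[21] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, **6** (1968), 89–108.

[22] P. Zhao, S. C. H. Hoi, R. Jin and T. Yang, Online AUC maximization, in *International Conference on Machine Learning*, 2011.
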